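# The Optimal Uniform Stability of Adversarial Training for Arbitrary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability has been proposed as a remedy for robust overfitting. Xiao, Zhang, Luo and Ozdaglar (2024) obtained it for convex and weakly convex adversarial losses, with an optimization guarantee in the convex case, and left general nonconvex models open. We determine how much training accuracy uniform stability costs, up to logarithmic factors, for every model class and every attack.

Our algorithm, Chained Repair-$\mathcal A$, is $\gamma$-uniformly stable. Its expected robust training loss is within $\widetilde O(\mathfrak R_n^2/\gamma)$ of the global minimum over the class, where $\mathfrak R_n$ is the *standard* Rademacher complexity. This holds for scalar and multiclass margin losses, binary TRADES and bounded cross-entropy, with no dependence on the attack and no assumption on the parametrization. A finer form of the bound is matched by a lower bound for each class and attack. Consequently, any trade-off between stability and optimization available in standard training with the linear loss is also available in adversarial training, up to logarithmic factors. The results are statistical: the algorithm outputs an ensemble and is not efficient.

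## 1 Introduction

Adversarially trained networks overfit. Their robust test error rises late in training while their robust training error keeps falling (Rice et al., 2020). One explanation is instability. Stochastic gradient descent (SGD) on a smooth nonconvex loss has uniform stability $O(T^q/n)$ after $T$ steps on $n$ examples, where $0<q<1$ (Hardt et al., 2016). An attack of radius $\epsilon$ adds a term $O(T^q\epsilon)$, which does not vanish as $n$ grows (Xing et al., 2021; Xiao et al., 2022). Xiao et al. (2024) removed this term with their Moreau envelope method, ME-$\mathcal A$.

Two gaps remain. ME-$\mathcal A$ needs weak convexity, which ReLU networks lack. Its nonconvex guarantee also does not bound the training loss. Since an algorithm that ignores its data is perfectly stable, the real question concerns both quantities:

> *For a given model class and attack, how well can a $\gamma$-uniformly stable algorithm minimize the robust training loss? Does the attack make this harder?*

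**Table 1.** Stability and optimization error. The notation $\widetilde O$ hides logarithms and constants of the loss, and $\mathsf{vc}$ is the VC dimension.

| | Assumption | Training | Stability | Optimization error |
|---|---|---|---|---|
| Hardt et al. (2016) | Smooth, nonconvex | Standard | $O(T^q/n)$ | No bound |
| Xiao et al. (2022) | Smooth standard loss | Adversarial | $O(T^q\epsilon+T^q/n)$ | No bound |
| Xiao et al. (2024) | Convex | Adversarial | $\gamma$ | $O(1/(\gamma n))$ |
| Xiao et al. (2024) | Weakly convex | Adversarial | $O(T^q/n)$ | No bound |
| Dagan and Feldman (2020) | Binary VC class | Standard | $\gamma$ | $\widetilde O(\mathsf{vc}/(\gamma n))$ |
| **This paper** | **Any bounded class** | **Adversarial** | $\gamma$ | $\widetilde O(\mathfrak R_n^2/\gamma)$ |

We work with predictions instead of parameters. The predictor is built through about $\log n$ corrections of geometrically decreasing size. Changing one example alters a correction of size $s$ with probability about $\gamma/s$, so each scale contributes about $\gamma$ to the stability. The difficulty is that robust losses need not converge uniformly, so they have no small covers from which to draw the corrections. We replace covers by one-sided sample compression, together with a pointwise *repair* operation that works against all attacks at once.

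There are three main contributions.

1. **Algorithms for adversarial training.** Chained Repair-$\mathcal A$ (CR-$\mathcal A$) turns a possibly unstable learner for realizable data into a uniformly stable approximate minimizer for arbitrary data (Theorem 4.5). For norm-bounded ReLU networks its optimization error is $\widetilde O(1/(\gamma n))$, the trade-off that ME-$\mathcal A$ attains under convexity.

2. **Understanding adversarial training.** A matching lower bound holds for every class and attack, for robust hinge losses (Theorem 4.6). Up to logarithms, the resulting trade-off is never worse than that of standard training (Theorem 4.8). The attack therefore imposes essentially no statistical cost on stability.

3. **Beyond adversarial training.** The same algorithm withstands targeted data poisoning and test-time attacks together. With $b$ poisoned examples, its excess robust risk is $\widetilde O(\sqrt{b+1}\,\mathfrak R_n)$ (Corollary 4.9).

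## 2 Related Work

**Uniform Stability.** The notion is due to Bousquet and Elisseeff (2002). Its trade-off with optimization has been studied for convex losses (Chen et al., 2018; Bassily et al., 2020; Attia and Koren, 2022). Shalev-Shwartz et al. (2010) showed that subsampling stabilizes any learner, at a polynomial cost in the rate.

**Stable Prediction.** The closest work is Dagan and Feldman (2020). For binary classification without an attack, they obtain the nearly optimal trade-off by running the exponential mechanism (McSherry and Talwar, 2007) on a cover built from a subsample. Each level of our algorithm follows this pattern. Our lower bounds are in the spirit of theirs and of Dwork and Feldman (2018). Chornomaz et al. (2025) determine the corresponding rate under targeted poisoning.

**Robust Learning.** Montasser et al. (2019) proved that VC classes are robustly learnable, although in general only by predictors outside the class. Attias and Hanneke (2023) treated real-valued classes. Montasser (2026) used bagging to obtain sample complexity linear in the VC dimension, and Hanneke and Shaeiri (2026) obtained the optimal VC rates. These results bound the risk and do not address uniform stability.

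**Chaining and Compression.** Exponential weights have been combined with chaining in online learning (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015). Our compression step adapts the minimax argument of Moran and Yehudayoff (2016). Generating candidates by running a realizable learner on all labelings is an idea used by Hopkins et al. (2022). The repair property is an error bound of the kind introduced by Hoffman (1952).

## 3 Preliminaries of Stability Analysis

Let $\mathcal X$ be the input space, including all perturbed inputs. Let $V\subset\mathbb R^c$ be a compact convex set of outputs. Write $\mathcal W$ for the set of all predictors $f:\mathcal X\to V$, and put $\|f-g\|=\sup_x\|f(x)-g(x)\|_\infty$.

The model class is any nonempty $\mathcal F\subset\mathcal W$. With independent uniform signs $\zeta_i$, its standard Rademacher complexity is

$$\mathfrak R_m=\sup_{x_i\in\mathcal X,\ a_i\in[c]}\ \mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\zeta_i f(x_i)_{a_i}.$$

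For a loss $h(f;z)$, let $R_{\mathcal D}(f)=\mathbb E_{z\sim\mathcal D}h(f;z)$ and $R_S(f)=\frac1n\sum_i h(f;z_i)$, where $S=(z_1,\dots,z_n)$ and $n\ge4$. Two datasets are *neighbors* if they differ in one entry. We assume measurability wherever an expectation is taken. The letter $C$ denotes absolute constants.

**Definition 3.1.** A randomized algorithm $A$ with outputs in $\mathcal W$ is $\gamma$-*uniformly stable* if $|\mathbb E h(A(S);z)-\mathbb E h(A(S');z)|\le\gamma$ for all neighbors $S,S'$ and all $z$. Its *optimization error* is

$$\mathcal E_{opt}=\sup_S\Big[\mathbb E R_S(A(S))-\inf_{f\in\mathcal F}R_S(f)\Big].$$

**Theorem 3.2 (Hardt et al., 2016).** *If $A$ is $\gamma$-uniformly stable and $S\sim\mathcal D^n$, then $|\mathbb E[R_{\mathcal D}(A(S))-R_S(A(S))]|\le\gamma$.*

It follows that $\mathbb E R_{\mathcal D}(A(S))-\inf_{\mathcal F}R_{\mathcal D}\le\gamma+\mathcal E_{opt}$.

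**Loss Class.** Our assumptions concern only how the loss reads the outputs. A *score* is a convex function $\psi:V\to\mathbb R$ that is $1$-Lipschitz in $\|\cdot\|_\infty$.

**Definition 3.3.** Let $\kappa\ge1$ be an integer. A family $\Psi$ of scores is $\kappa$-*repairable* if, for all $u,g\in V$ and $s>0$, some $v\in V$ satisfies

$$\|v-u\|_\infty\le\kappa s,\qquad \psi(v)\le\max\{\psi(g),\psi(u)-s\}\quad\text{for all }\psi\in\Psi.$$

A *probe* is a functional $\sigma(f)=\sup_{x\in U}\psi(f(x))$, with $\psi\in\Psi$ and any nonempty $U\subset\mathcal X$. Probes are convex and $1$-Lipschitz on $\mathcal W$.

Fix a choice of $v$ in Definition 3.3 and apply it separately at each input. For $u,g\in\mathcal W$ this gives a predictor $\mathrm{Rep}_s(u,g)$ such that, for every probe,

$$\|\mathrm{Rep}_s(u,g)-u\|\le\kappa s,\qquad \sigma(\mathrm{Rep}_s(u,g))\le\max\{\sigma(g),\sigma(u)-s\}.\tag{3.1}$$

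**Definition 3.4.** A loss is $(\kappa,k,L)$-*admissible* if each example $z$ has probes $\sigma_z^1,\dots,\sigma_z^k$, all built from one $\kappa$-repairable family, such that

$$h(f;z)-h(g;z)\le L\max_{a\le k}\big(\sigma_z^a(f)-\sigma_z^a(g)\big)_+\qquad\text{for all }f,g\in\mathcal W.$$

An admissible loss is $L$-Lipschitz in $f$, but need not be convex. In the next lemma, $z=(x,y)$ and $U(x)$ is an arbitrary nonempty attack set.

**Lemma 3.5 (Adversarial and TRADES losses).** *The following losses are admissible.*

1. ***Scalar outputs.*** *Let $V=[-B,B]$ and $h=\sup_{x'\in U(x)}\ell(f(x'),y)$, where $\ell(\cdot,y)$ is $L_0$-Lipschitz and quasiconvex. Then $(\kappa,k,L)=(1,2,L_0)$.*

2. ***Binary TRADES.*** *Let $V=[-B,B]$ and $h=\ell(f(x),y)+\beta\sup_{x'\in U(x)}\ell'(f(x'),f(x))$, with $\beta\ge0$. Suppose $\ell(\cdot,y)$ and $\ell'$ are $L_0$-Lipschitz in $\|\cdot\|_\infty$, and $\ell'$ is quasiconvex in its first argument. Then $(\kappa,k,L)=(1,4,(1+\beta)L_0)$.*

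3. ***Multiclass margins.*** *Let $V=[-B,B]^c$, $M_y(v)=v_y-\max_{a\ne y}v_a$, and $h=\sup_{x'\in U(x)}\varphi(M_y(f(x')))$, where $\varphi$ is nonincreasing and $L_0$-Lipschitz. Then $(\kappa,k,L)=(2,1,2L_0)$ for every $c\ge2$.*

4. ***Cross-entropy.*** *Let $V$ be the probability vectors with all entries at least $\theta>0$, and $h=\sup_{x'\in U(x)}-\ln f(x')_y$. Then $(\kappa,k,L)=(c,1,1/\theta)$.*

5. ***Finite attacks.*** *Let $V=[-B,B]^c$, and let $h(\cdot;z)$ be any function of the outputs at $N$ inputs determined by $z$ that is $L_0$-Lipschitz in $\|\cdot\|_\infty$. Then $(\kappa,k,L)=(1,2cN,L_0)$.*

Cases 1–4 have no dependence on the attack. They include the logistic, hinge, ramp, absolute and squared losses. Case 5 includes multiclass TRADES (Zhang et al., 2019) on quantized inputs. Our bounds depend on $k$ only through its logarithm. Throughout,

$$\Lambda=\ln(17\kappa kn),\qquad K=\lceil\log_2n\rceil.$$

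## 4 Chained Repair-$\mathcal A$

Fix a class $\mathcal F$ and an admissible loss. Let $\Sigma$ be the set of probes used by the loss. All proofs are in Appendix A.

### 4.1 The Clipped Envelope

For $t\in\mathbb R^k$, define

$$\phi_z(t)=\inf_{g\in\mathcal W}\Big[h(g;z)+L\max_a(t_a-\sigma_z^a(g))_+\Big].$$

By admissibility, $h(f;z)=\phi_z(\sigma_z^1(f),\dots,\sigma_z^k(f))$. The function $\phi_z$ is nondecreasing in each coordinate and $L$-Lipschitz in $\|\cdot\|_\infty$.

Given a current predictor $u$ and a scale $s$, we clip each probe to a window around its current value:

$$\sigma^{u,s}(f)=\min\big\{\sigma(u)+2\kappa s,\ \max\{\sigma(f),\sigma(u)-s\}\big\}.$$

Let $h^{u,s}(f;z)$ be $\phi_z$ evaluated at the clipped probes of $z$. The *clipped envelope* is

$$\Phi_S(u,s)=\inf_{f\in\mathcal F}\frac1n\sum_{i=1}^n h^{u,s}(f;z_i).$$

We take this infimum to be attained. Otherwise a near-minimizer adds an arbitrarily small amount to the optimization error and leaves the stability bound unchanged.

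Relative to $(u,s)$, we say that $v$ *tracks* $f$ on $z$ if every probe $\sigma$ of $z$ satisfies

$$\sigma(v)\le\max\{\sigma(f),\sigma(u)-s\}+s/2.\tag{4.1}$$

This condition is one-sided. It does not require $v$ and $f$ to be close on the attack set.

**Lemma 4.1 (Properties of the envelope).** *Let $\|v-u\|\le\kappa s$. For all $f\in\mathcal F$ and all $z$:*

1. $|h^{v,s/2}(f;z)-h(u;z)|\le2\kappa Ls$.
2. $h^{v,s/2}(f;z)\le h^{u,s}(f;z)+3\kappa Ls$.
3. *If $v$ tracks $f$ on $z$, then $h^{v,s/2}(f;z)\le h^{u,s}(f;z)$.*
4. $h(\mathrm{Rep}_s(u,f);z)\le h^{u,s}(f;z)$.

By part 1, a single example has little influence at a fine scale. By part 3, halving the scale costs nothing on tracked examples.

### 4.2 Candidates from a Base Learner

A *constraint* is a pair $\xi=(\sigma,t)\in\Sigma\times\mathbb R$, and $f$ *satisfies* it if $\sigma(f)\le t$. A finitely supported distribution on constraints is *realizable* if one $f\in\mathcal F$ satisfies its whole support.

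**Definition 4.2.** The *realizable learning curve* is

$$r_m=\inf_{\mathcal A}\ \sup_{P\text{ realizable}}\ \mathbb E\big(\sigma(\mathcal A(\xi_1,\dots,\xi_{m-1}))-t\big)_+.$$

Here $\xi_1,\dots,\xi_{m-1}$ and $(\sigma,t)$ are independent draws from $P$. The infimum is over deterministic maps from sequences of $m-1$ constraints to $\mathcal W$.

No stability is required of $\mathcal A$. If $r_1=0$, data-independent predictors have arbitrarily small optimization error, so we assume $r_1>0$.

Let $d(s)$ be the least $d$ with $r_d<s/8$, or $\infty$ if there is none. When $d=d(s)$ is finite, fix a learner $\mathcal A$ on $d-1$ constraints whose error in Definition 4.2 is at most $s/8$.

Fix $S$, $u$ and $s\le2r_1$, so that $d\ge2$. A triple $(i,a,p)\in[n]\times[k]\times\{0,\dots,16\kappa\}$ names the constraint

$$\big(\sigma_{z_i}^a,\ \sigma_{z_i}^a(u)-s+ps/8\big).$$

Put $Q=\lceil16\kappa\Lambda\rceil$. A *code on* $I\subset[n]$ is either empty or a $Q\times(d-1)$ array of triples whose indices $i$ lie in $I$. The empty code represents $u$. A code $\omega$ with rows $\omega_1,\dots,\omega_Q$ represents

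$$v_\omega=\frac1Q\sum_{l=1}^Q\mathrm{Rep}_s\big(u,\mathcal A(\omega_l)\big).$$

Every code satisfies $\|v_\omega-u\|\le\kappa s$. There are at most $1+e^{\Lambda Q(d-1)}\le e^H$ codes on $[n]$, where

$$H=Qd\Lambda\le17\kappa\Lambda^2d.\tag{4.2}$$

**Lemma 4.3 (One-sided compression).** *For every $f\in\mathcal F$ and $I\subset[n]$, some code on $I$ represents a predictor that tracks $f$ on $z_i$ for all $i\in I$.*

### 4.3 Uniform Stability of Chained Repair-$\mathcal A$

Let $s_j=2^{1-j}r_1$. Applying the definition of $r_1$ to point masses gives a data-independent $u_0\in\mathcal W$ with

$$\sigma(u_0)\le\sigma(f)+s_0\qquad\text{for all }\sigma\in\Sigma,\ f\in\mathcal F.\tag{4.3}$$

**Algorithm 1: Chained Repair-$\mathcal A$.** The inputs are $S$ and a parameter $\lambda>0$.

1. If $\lambda<r_1/n$, return $u_0$. Otherwise let $J$ be the least $j\ge0$ with $s_j\le8\lambda$.
2. For $j=0,\dots,J-1$, set $u_{j+1}=u_j$ if $d(s_j)>n$. Otherwise:
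   - Form $I_j\subset[n]$ by keeping each index independently with probability $\rho_j=\lambda/s_j$.
   - Among the codes on $I_j$ for $(u_j,s_j)$, draw $\omega$ with probability proportional to
   $$\exp\Big(-\frac{\rho_jn}{8\kappa Ls_j}\,\Phi_S(v_\omega,s_j/2)\Big).$$
   - Set $u_{j+1}=v_\omega$.
3. Choose $\hat f\in\mathcal F$ attaining $\Phi_S(u_J,s_J)$. Return $\mathrm{Rep}_{s_J}(u_J,\hat f)$.

**Lemma 4.4 (One level).** *Consider a level with $d(s)\le n$. Let it start from $u$, use rate $\rho$, and produce $v$.*

1. *Runs on neighboring datasets that start from the same $u$ can be coupled to produce the same $v$ with probability at least $1-2\rho$.*
2. $\mathbb E\,\Phi_S(v,s/2)\le\Phi_S(u,s)+\kappa Ls\min\{3,\ 14H/(\rho n)\}$.

For a nonnegative sequence $w=(w_m)$, define

$$\Gamma_n(\lambda;w)=\max_{m\le n:\ w_m\ge\lambda}\ w_m\min\Big\{1,\frac{m\,w_m}{\lambda n}\Big\},$$

with value $0$ if no $m$ qualifies.

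**Theorem 4.5 (Stability and optimization error of CR-$\mathcal A$).** *For every class $\mathcal F$, every $(\kappa,k,L)$-admissible loss and every $\lambda>0$, Algorithm 1 is $8\kappa LK\lambda$-uniformly stable and*

$$\mathcal E_{opt}\le C\kappa^2L\Lambda^2K\ \Gamma_n(\lambda;r).$$

*Moreover, its outputs on neighboring datasets can be coupled so that $\mathbb E\|A(S)-A(S')\|\le8\kappa K\lambda$.*

**Remark.** The last bound controls the predictions at all inputs simultaneously. If $h$ is convex in $f$, Jensen's inequality gives the same guarantees for the deterministic algorithm $S\mapsto\mathbb E A(S)$. This is convexity in the outputs, which holds for cross-entropy with any architecture.

### 4.4 Lower Bounds

The *robust hinge problem* has constraints as its examples, with loss $h(f;(\sigma,t))=(\sigma(f)-t)_+$. It is $(\kappa,1,1)$-admissible and has the same learning curve $r$. For margin scores, it is the adversarial hinge loss with a target margin attached to each example.

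The *standard linear problem* has no attack. Its loss is $h(f;(x,a,y))=-y f(x)_a$, with $y\in\{-1,0,1\}$.

**Theorem 4.6 (Lower bounds).** *For every $\mathcal F$, every $\Sigma$ and every $\gamma>0$, any $\gamma$-uniformly stable algorithm satisfies:*

1. *$\mathcal E_{opt}\ge\frac14\Gamma_n(2\gamma;r)$ for the robust hinge problem.*
2. *$\mathcal E_{opt}\ge\frac14\Gamma_n(\gamma;\mathfrak R)$ and $\mathcal E_{opt}+\gamma/2\ge\mathfrak R_n$ for the standard linear problem.*

Let $\mathcal E^*(\gamma)$ be the infimum of $\mathcal E_{opt}$ over $\gamma$-uniformly stable algorithms for the robust hinge problem. For every class and attack, Theorems 4.5 and 4.6 give

$$\boxed{\ \tfrac14\,\Gamma_n(2\gamma;r)\ \le\ \mathcal E^*(\gamma)\ \le\ C\kappa^2\Lambda^2K\ \Gamma_n\!\Big(\frac{\gamma}{8\kappa K};r\Big).\ }$$

For scalar outputs and multiclass margins, $\kappa\le2$, so only logarithmic factors separate the two sides.

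### 4.5 Adversarial versus Standard Training

To remove the attack from the bound, we take bagging as the base learner. The first inequality below is an auxiliary leave-one-out estimate, in the spirit of Soloff et al. (2024) and Montasser (2026). The second is a standard consequence of Khintchine's inequality.

**Lemma 4.7.** *For every family of probes, $r_m\le2\mathfrak R_m$. Also, $m\mathfrak R_m^2\le4n\mathfrak R_n^2$ whenever $m\le n$.*

**Theorem 4.8 (The cost of the attack).** *Fix any class and any $(\kappa,k,L)$-admissible loss.*

1. *For every $\gamma>0$, there is a $\gamma$-uniformly stable algorithm with*
$$\mathcal E_{opt}\le C\kappa^3\Lambda^2K^2\ \frac{L^2\mathfrak R_n^2}{\gamma}.$$

2. *Suppose the standard linear problem has a $\gamma$-uniformly stable algorithm with optimization error $\alpha$, where $\gamma>0$. Then the admissible loss has a $16\kappa LK\gamma$-uniformly stable algorithm with $\mathcal E_{opt}\le C\kappa^2L\Lambda^2K\alpha$.*

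### 4.6 Robust Risk Minimization

A *targeted poisoner* with budget $b$ sees $S\sim\mathcal D^n$ and the test example $z\sim\mathcal D$, but not the learner's random bits. It replaces up to $b$ training examples, producing $S'$.

**Corollary 4.9.** *For every integer $b\ge0$, a suitable choice of $\lambda$ gives, for every $\mathcal D$ and every such poisoner,*

$$\mathbb E\,h(A(S');z)-\inf_{f\in\mathcal F}R_{\mathcal D}(f)\le C\kappa^{3/2}L\Lambda K\sqrt{b+1}\ \mathfrak R_n.$$

*For $b=0$, the right side also bounds the uniform stability and the optimization error.*

**Neural Networks.** Consider scalar ReLU networks of depth $D$, with layer Frobenius norms at most $W_1,\dots,W_D$, on inputs of Euclidean norm at most $B_0$. Golowich et al. (2018) show that

$$\mathfrak R_n\le G/\sqrt n,\qquad G=B_0\big(\sqrt{2D\ln2}+1\big)\prod_jW_j.$$

For the losses in Lemma 3.5(1–2) and any attack within this domain, we obtain $\mathcal E_{opt}=\widetilde O(L^2G^2/(\gamma n))$, regardless of width.

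**Robust Classification.** Let $\mathcal F\subset\{\pm1\}^{\mathcal X}$ have VC dimension $\mathsf{vc}$, so that $\mathfrak R_n\le C\sqrt{\mathsf{vc}/n}$. Take $V=[-1,1]$ and $h=\sup_{x'\in U(x)}(1-yf(x'))/2$. Thresholding $f$ at one uniformly random level in $[-1,1]$ gives a classifier whose expected robust zero-one loss is exactly $h$.

Hence $\widetilde O(\mathsf{vc}/(\gamma\alpha)+\mathsf{vc}/\alpha^2)$ examples suffice for stability $\gamma$ and expected excess robust error $\alpha$. This is the nearly optimal bound that Dagan and Feldman (2020) proved without an attack. Likewise, Corollary 4.9 extends the poisoning rate $\widetilde O(\sqrt{\mathsf{vc}\cdot b/n})$ of Chornomaz et al. (2025), for $b\ge1$, to adversaries who also perturb the test input.

## 5 Comparison of Chained Repair-$\mathcal A$ with Existing Algorithms

**Moreau Envelope-$\mathcal A$.** Both methods evaluate a current model through an inner minimization around it. ME-$\mathcal A$ uses a quadratic penalty on the parameters, which needs weak convexity. CR-$\mathcal A$ clips probes of the outputs, so the parametrization plays no role. ME-$\mathcal A$ is computationally efficient, and CR-$\mathcal A$ is not.

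**Weight Averaging and Weight Decay.** These methods return a single model. There are classes of VC dimension one that no algorithm with outputs in the class can learn robustly (Montasser et al., 2019). By Theorem 3.2, no such algorithm can satisfy Theorem 4.8 for every class. Leaving the class is therefore necessary.

**Subsampling.** Running a learner of rate $m^{-1/2}$ on $m$ random examples gives stability $O(m/n)$. The sum of the two is at best of order $n^{-1/3}$. When $\mathfrak R_m=O(m^{-1/2})$, CR-$\mathcal A$ achieves $\widetilde O(n^{-1/2})$.

**The Exponential Mechanism on a Cover.** A robust loss class can have infinite VC dimension even when $\mathcal F$ has VC dimension one (Montasser et al., 2019). Small covers are then unavailable. Even when a cover of accuracy $s$ has logarithmic size $s^{-2}$, a single selection gives the error bound $s+s^{-2}/(\gamma n)$. Chaining saves two factors of $s$. One comes from the small influence of an example on the clipped envelope. The other comes from the small effect of a changed selection on the output.

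## 6 Conclusion

Up to logarithmic factors, the realizable learning curve determines the price of uniform stability in adversarial training. For the losses treated here, this price is no larger than in standard training, for any model class.

Three limitations remain. First, the number of candidates is exponential in the statistical complexity of the class. Some exponential cost is unavoidable for black-box methods: even without stability, a robust learner may need $2^{\mathsf{vc}+1}-1$ calls to a robust empirical risk minimizer (Montasser, 2026). Particular architectures may allow faster algorithms. Second, the multiclass cross-entropy bound depends polynomially on the number of classes and on $1/\theta$, and multiclass TRADES is covered only for finite attack sets. Third, we do not know whether the logarithmic factors are necessary.

## Appendix A. Proof of Theorems

### A.1 Proof of Lemma 3.5

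**Cases 1, 2 and 5.** Use the scores $v\mapsto\pm v_a$. Given $u,g,s$, let $v_a$ be the projection of $g_a$ onto $[u_a-s,u_a+s]$. It lies between $u_a$ and $g_a$, and

$$\min\{g_a,u_a+s\}\le v_a\le\max\{g_a,u_a-s\}.$$

Thus these scores are $1$-repairable.

In case 1, use the probes $\sup_{U(x)}f$ and $\sup_{U(x)}(-f)$. Suppose they exceed those of $g$ by at most $\delta\ge0$. Then every $f(x')$ with $x'\in U(x)$ is within $\delta$ of the interval $[\inf_{U(x)}g,\sup_{U(x)}g]$. On this interval, $\ell(\cdot,y)\le h(g;z)$ by quasiconvexity and continuity. Hence $h(f;z)\le h(g;z)+L_0\delta$.

In case 2, add the probes $\pm f(x)$. They give $|f(x)-g(x)|\le\delta$, so the first term of the loss grows by at most $L_0\delta$. The argument of case 1, applied to $\ell'(\cdot,g(x))$ together with the joint Lipschitz bound, shows that the second term grows by at most $\beta L_0\delta$.

In case 5, use both signs of each output coordinate at each of the $N$ inputs.

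**Case 3.** The scores $\psi_y=-M_y/2$ are convex and $1$-Lipschitz. With $\sigma(f)=\sup_{U(x)}\psi_y(f)$, the loss is $\varphi(-2\sigma(f))$. It remains to prove $2$-repairability.

Put $\delta=2s$ and $t_y=\min\{M_y(g),M_y(u)+\delta\}$. We need $v\in V$ within $\delta$ of $u$ with $M_y(v)\ge t_y$ for all $y$. For $a\ne y$,

$$t_y+t_a\le(g_y-g_a)+(g_a-g_y)=0,\qquad t_y\le u_y-u_a+\delta.\tag{A.1}$$

Suppose first that all $t_y\le0$. Let $\bar u=\max_a u_a$ and $v_y=\max\{u_y,\bar u+t_y\}\in[u_y,\bar u]$. Then $M_y(v)\ge v_y-\bar u\ge t_y$. If $u_y=\bar u$, then $v_y=u_y$. Otherwise (A.1) gives $v_y\le u_y+\delta$.

Now suppose that some target is positive, say $t_1>0$. Set $v_1=\max\{u_1,t_1-B\}$. For $a\ne1$, let $v_a$ be the projection of $u_a$ onto $[v_1+t_a,v_1-t_1]$, which is nonempty by (A.1). Then $M_1(v)\ge t_1>0$, and so $M_a(v)=v_a-v_1\ge t_a$. We check the range and the distance:

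- Since $t_1\le2B$ and $t_1\le u_1+B+\delta$, we have $u_1\le v_1\le\min\{B,u_1+\delta\}$.
- If $a\ne1$ and $v_a<u_a$, then $v_a=v_1-t_1\ge\max\{u_a-\delta,-B\}$.
- If $a\ne1$ and $v_a>u_a$, then $v_1-t_1>-B$, so $v_1=u_1$. Hence $v_a=u_1+t_a\le\min\{u_a+\delta,B\}$.

**Case 4.** Use the scores $\psi_y(v)=-v_y$. The loss is $-\ln(-\sigma(f))$, which is increasing and $1/\theta$-Lipschitz in its probe.

If $u=g$, take $v=u$. Otherwise let $Y=\{y:g_y>u_y\}$ and set $v_y=\min\{g_y,u_y+s\}$ on $Y$. Off $Y$, set

$$v_y=u_y-\eta(u_y-g_y),\qquad \eta=\frac{\sum_{a\in Y}(v_a-u_a)}{\sum_{a\in Y}(g_a-u_a)}\in[0,1].$$

The total decrease equals the total increase, which is at most $cs$. Each $v_y$ lies between $u_y$ and $g_y$. Thus $v\in V$, $\|v-u\|_\infty\le cs$, and $v_y\ge\min\{g_y,u_y+s\}$ for all $y$. ∎

### A.2 Proof of Lemma 4.1

Every probe satisfies $|\sigma(v)-\sigma(u)|\le\kappa s$. Therefore

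$$\sigma^{v,s/2}(f)\in[\sigma(v)-s/2,\ \sigma(v)+\kappa s]\subset[\sigma(u)-2\kappa s,\ \sigma(u)+2\kappa s].$$

Part 1 follows because $\phi_z$ is $L$-Lipschitz.

Since $\sigma^{u,s}(f)\ge\sigma(u)-s$, we also have $\sigma^{v,s/2}(f)\le\sigma^{u,s}(f)+3\kappa s$. Monotonicity and the Lipschitz bound give part 2.

For part 3, (4.1) implies

$$\max\{\sigma(f),\sigma(v)-s/2\}\le\max\{\sigma(f),\sigma(u)-s\}.$$

Also $\sigma(v)+\kappa s\le\sigma(u)+2\kappa s$. Taking minima gives $\sigma^{v,s/2}(f)\le\sigma^{u,s}(f)$, and monotonicity of $\phi_z$ applies.

For part 4, (3.1) bounds $\sigma(\mathrm{Rep}_s(u,f))$ by both terms in the minimum that defines $\sigma^{u,s}(f)$. ∎

### A.3 Proof of Lemma 4.3

**Step 1: Rounding.** For each probe $\sigma$ of an example indexed by $I$, put $\tau_\sigma=\max\{\sigma(f),\sigma(u)-s\}$. If $\tau_\sigma\ge\sigma(u)+\kappa s$, every code satisfies (4.1) for this probe, so we discard it. If no probe remains, the empty code works.

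Round each remaining $\tau_\sigma$ up to a grid value $t_\sigma=\sigma(u)-s+ps/8$. The grid reaches $\sigma(u)+(2\kappa-1)s\ge\sigma(u)+\kappa s$, so we can ensure $\tau_\sigma\le t_\sigma\le\tau_\sigma+s/8$. Let $\Xi$ be the resulting set of at most $kn$ constraints. The predictor $f$ satisfies all of them.

**Step 2: Minimax.** For $\boldsymbol\xi\in\Xi^{d-1}$ and $(\sigma,t)\in\Xi$, define

$$X(\boldsymbol\xi;\sigma,t)=\big(\sigma(\mathrm{Rep}_s(u,\mathcal A(\boldsymbol\xi)))-t\big)_+.$$

Since $t\ge\sigma(u)-s$, (3.1) gives

$$0\le X\le2\kappa s,\qquad X\le\big(\sigma(\mathcal A(\boldsymbol\xi))-t\big)_+.$$

Every distribution $P$ on $\Xi$ is realizable. Drawing $\boldsymbol\xi\sim P^{d-1}$ and $(\sigma,t)\sim P$ therefore gives $\mathbb EX\le s/8$. By the minimax theorem for finite games, there is one distribution $\pi$ on $\Xi^{d-1}$ with $\mathbb E_{\boldsymbol\xi\sim\pi}X\le s/8$ for every constraint in $\Xi$.

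**Step 3: Sampling.** Draw $Q$ rows independently from $\pi$, and fix a constraint. The variables $Y_l=X(\boldsymbol\xi_l;\sigma,t)/(2\kappa s)$ lie in $[0,1]$ and have mean at most $\mu=1/(16\kappa)$. Since $\mathbb Ee^{Y_l}\le e^{(e-1)\mu}$,

$$\Pr\Big[\sum_lY_l\ge3Q\mu\Big]\le e^{-(4-e)Q\mu}\le e^{-\Lambda}<\frac1{kn}.$$

By a union bound, some choice of rows has average $X$ at most $3s/8$ for every constraint in $\Xi$. Let $\omega$ be a code on $I$ with these rows. By convexity of probes,

$$\sigma(v_\omega)\le t_\sigma+3s/8\le\tau_\sigma+s/2.\qquad∎$$

### A.4 Proof of Lemma 4.4

Write $\beta=\rho n/(8\kappa Ls)$.

**Part 1.** Suppose $S'$ replaces $z_i$ by $z_i'$. Use the same subsample $I$ in both runs. With probability $1-\rho$ we have $i\notin I$. The two runs then have the same codes, representing the same predictors.

Let $\Delta=(h(u;z_i)-h(u;z_i'))/n$. By Lemma 4.1(1), for every $f$ and $\omega$, the difference between the two clipped empirical risks is within $4\kappa Ls/n$ of $\Delta$. Taking infima over $f$ gives

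$$\beta\,\big|\Phi_S(v_\omega,s/2)-\Phi_{S'}(v_\omega,s/2)-\Delta\big|\le\rho/2.$$

The constant $\Delta$ cancels on normalization. So the probabilities of each code in the two runs have ratio at least $e^{-\rho}$, and the total variation distance is at most $1-e^{-\rho}\le\rho$. A maximal coupling proves part 1.

**Part 2.** The bound $3\kappa Ls$ holds for every code, by Lemma 4.1(2).

For the other bound, fix $f\in\mathcal F$. For each code $\omega$ on $[n]$, let $E_\omega\subset[n]$ index the examples on which $v_\omega$ fails to track $f$. These sets do not depend on $I$, and

$$\Pr[E_\omega\cap I=\emptyset]\le e^{-\rho|E_\omega|}.$$

By Lemma 4.3, there is always a code $\omega(I)$ on $I$ with $E_{\omega(I)}\cap I=\emptyset$. A union bound over all codes on $[n]$ gives $\Pr[|E_{\omega(I)}|>t]\le\min\{1,e^{H-\rho t}\}$. Integrating over $t$,

$$\mathbb E|E_{\omega(I)}|\le(H+1)/\rho\le2H/\rho.$$

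Apply Lemma 4.1(3) outside $E_{\omega(I)}$ and Lemma 4.1(2) inside it. This yields

$$\mathbb E\min_{\omega\text{ on }I}\Phi_S(v_\omega,s/2)\le\frac1n\sum_ih^{u,s}(f;z_i)+\frac{6\kappa LsH}{\rho n}.$$

The left side does not depend on $f$, so the first term on the right can be replaced by $\Phi_S(u,s)$.

Finally, a distribution $\pi\propto e^{-\beta\Phi}$ on at most $e^H$ points satisfies

$$\beta\,\mathbb E_\pi\Phi=\mathrm{Entropy}(\pi)-\ln\sum e^{-\beta\Phi}\le H+\beta\min\Phi.$$

Drawing the code therefore adds at most $H/\beta=8\kappa LsH/(\rho n)$. ∎

### A.5 Proof of Theorem 4.5

If $\lambda<r_1/n$, the output is constant. By (4.3), its optimization error is at most $2Lr_1$. The term $m=1$ gives $\Gamma_n(\lambda;r)\ge r_1$, which proves the theorem in this case.

Assume now that $\lambda\ge r_1/n$. Then $s_{K-2}\le8r_1/n\le8\lambda$, so $J+2\le K$.

**Step 1: Stability.** In every run, the output is within $\kappa(s_j+\dots+s_J)\le2\kappa s_j$ of $u_j$.

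Couple the runs on neighboring datasets by Lemma 4.4(1) for as long as their predictors agree. Which levels are skipped does not depend on the data. The probability that the first disagreement occurs in passing from $u_j$ to $u_{j+1}$ is at most $2\rho_j$. On that event, the outputs differ by at most $4\kappa s_j$. If the runs agree through $u_J$, the outputs differ by at most $2\kappa s_J$. Hence

$$\mathbb E\|A(S)-A(S')\|\le\sum_{j<J}8\kappa\rho_js_j+2\kappa s_J\le8\kappa\lambda(J+2)\le8\kappa K\lambda.$$

Uniform stability follows because $h$ is $L$-Lipschitz.

**Step 2: The cost of a level.** Fix $j<J$. We have $s_j>8\lambda$ and $d(s_j)\ge2$. Put $m=\min\{d(s_j)-1,n\}$. By minimality of $d(s_j)$,

$$r_m\ge s_j/8>\lambda,$$

so $m$ qualifies in the definition of $\Gamma_n(\lambda;r)$.

If $d(s_j)>n$, then $m=n$ and $\Gamma_n(\lambda;r)\ge r_n$. By Lemma 4.1(2), the envelope increases by at most $3\kappa Ls_j\le24\kappa L\,\Gamma_n(\lambda;r)$.

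Otherwise $d(s_j)=m+1\le2m$. By Lemma 4.4(2) and (4.2), the expected increase given $u_j$ is at most

$$\kappa Ls_j\min\Big\{3,\ \frac{476\,\kappa\Lambda^2m s_j}{\lambda n}\Big\}\le C\kappa^2L\Lambda^2\ r_m\min\Big\{1,\frac{mr_m}{\lambda n}\Big\}.$$

In both cases,

$$\mathbb E\Phi_S(u_{j+1},s_{j+1})\le\mathbb E\Phi_S(u_j,s_j)+C\kappa^2L\Lambda^2\,\Gamma_n(\lambda;r).$$

**Step 3: Summation.** By (4.3), $\sigma^{u_0,s_0}(f)\le\sigma(f)$ for all $\sigma\in\Sigma$ and $f\in\mathcal F$. Thus $\Phi_S(u_0,s_0)\le\inf_{\mathcal F}R_S$. By Lemma 4.1(4), $R_S(A(S))\le\Phi_S(u_J,s_J)$. Summing Step 2 over the $J\le K$ levels completes the proof. ∎

### A.6 Proof of Theorem 4.6

In each problem there is a *null example* whose loss is identically zero. For the hinge problem, take a constraint with sufficiently large $t$. For the linear problem, take $y=0$. In particular, $\alpha:=\mathcal E_{opt}\ge0$. Fix positive integers $m,b$ with $bm\le n$.

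**Part 1.** Given constraints $\xi_1,\dots,\xi_m$, let $S$ contain $b$ copies of each, padded with null examples. Let $S^i$ replace the copies of $\xi_i$ by null examples.

Define a learner on $m-1$ constraints as follows. It inserts a null example at a uniformly random position, repeats and pads the list as above, and runs $A$. It returns the pointwise mean over the position and the randomness of $A$. This mean belongs to $\mathcal W$ because $V$ is compact and convex.

Draw the constraints independently from a realizable $P$, so that $\inf_{\mathcal F}R_S=0$. By convexity and exchangeability, this learner has error at most

$$\frac1m\sum_i\mathbb Eh(A(S^i);\xi_i)\le b\gamma+\frac1m\sum_i\mathbb Eh(A(S);\xi_i)\le b\gamma+\frac{n\alpha}{bm}.$$

The first inequality applies stability $b$ times. Consequently,

$$\alpha\ge\frac{bm}{n}(r_m-b\gamma).$$

If $m\le n$ and $r_m\ge2\gamma$, choose $b=\lfloor\min\{r_m/(2\gamma),n/m\}\rfloor$. The minimum is at least one, so $b$ is at least half of it. Therefore

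$$\alpha\ge\frac14\,r_m\min\Big\{1,\frac{mr_m}{2\gamma n}\Big\}.$$

**Part 2.** Fix $(x_i,a_i)_{i\le m}$. Let $S_\zeta$ contain $b$ copies of each $(x_i,a_i,\zeta_i)$, padded with null examples. Put $g_i(\zeta)=\mathbb E_A[A(S_\zeta)(x_i)_{a_i}]$.

Flipping $\zeta_i$ changes $g_i$ by at most $b\gamma$, so $\mathbb E[\zeta_ig_i]\le b\gamma/2$. Average the optimization guarantee over $\zeta$ and take the supremum over the points. This gives

$$\alpha\ge\frac{bm}{n}\Big(\mathfrak R_m-\frac{b\gamma}2\Big).$$

When $\mathfrak R_m\ge\gamma$, choose $b=\lfloor\min\{\mathfrak R_m/\gamma,n/m\}\rfloor$ to obtain the first claim. The choice $m=n$, $b=1$ gives the second. ∎

### A.7 Proof of Lemma 4.7

For each finite set $E$ of constraints, fix $f_E\in\mathcal F$ satisfying all of them if possible, and an arbitrary $f_E\in\mathcal F$ otherwise. Define the bagged learner

$$\mathcal A(\xi_1,\dots,\xi_{m-1})=2^{-(m-1)}\sum_{I\subset[m-1]}f_{\{\xi_i:\,i\in I\}}.$$

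Fix constraints $\xi_i=(\sigma_i,t_i)$, $i\le m$, that one member of $\mathcal F$ satisfies. Put $f_\zeta=f_{\{\xi_i:\,\zeta_i=1\}}$ and $g_i^\pm=\mathbb E[f_\zeta\mid\zeta_i=\pm1]$. Then $g_i^-$ is the output of $\mathcal A$ when $\xi_i$ is left out. Convexity gives $\sigma_i(g_i^+)\le t_i$, so

$$(\sigma_i(g_i^-)-t_i)_+\le\|g_i^+-g_i^-\|=2\|\mathbb E[\zeta_if_\zeta]\|.$$

For any points $(x_i,a_i)$ and fixed signs $\eta_i$,

$$\sum_i\eta_i\mathbb E[\zeta_if_\zeta(x_i)_{a_i}]\le\mathbb E\sup_{f\in\mathcal F}\sum_i\eta_i\zeta_if(x_i)_{a_i}\le m\mathfrak R_m.$$

Taking suprema gives $\sum_i\|\mathbb E[\zeta_if_\zeta]\|\le m\mathfrak R_m$. The average leave-one-out error is thus at most $2\mathfrak R_m$. Exchangeability gives $r_m\le2\mathfrak R_m$.

For the second claim, repeat each of $m$ points $b=\lfloor n/m\rfloor$ times and add $n-bm$ arbitrary points. By Jensen's inequality, dropping the added points cannot increase the expected supremum.

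The sums $Z_i$ of the signs in each block are independent and symmetric. Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{b/2}$. Write each $Z_i$ as $|Z_i|$ times an independent uniform sign, and apply Jensen's inequality to the magnitudes. Since $b\ge n/(2m)$,

$$n\mathfrak R_n\ge\sqrt{b/2}\;m\mathfrak R_m\ge\tfrac12\sqrt{nm}\;\mathfrak R_m.\qquad∎$$

### A.8 Proof of Theorem 4.8 and Corollary 4.9

By Lemma 4.7,

$$\Gamma_n(\lambda;r)\le\max_{m\le n}\frac{mr_m^2}{\lambda n}\le\frac{16\mathfrak R_n^2}{\lambda}.$$

Theorem 4.5 with $\lambda=\gamma/(8\kappa LK)$ proves part 1.

The quantity $\Gamma_n(\lambda;w)$ is nondecreasing in $w$, and $\Gamma_n(2\lambda;2w)=2\Gamma_n(\lambda;w)$. Under the hypothesis of part 2, Lemma 4.7 and Theorem 4.6(2) therefore give

$$\Gamma_n(2\gamma;r)\le2\Gamma_n(\gamma;\mathfrak R)\le8\alpha.$$

Theorem 4.5 with $\lambda=2\gamma$ proves part 2.

For the corollary, condition on $S$, $z$ and $S'$, and apply uniform stability at most $b$ times. Together with Theorem 3.2, this gives

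$$\mathbb Eh(A(S');z)-\inf_{\mathcal F}R_{\mathcal D}\le(b+1)\gamma+\mathcal E_{opt}.$$

Now apply part 1 with $\gamma=\kappa^{3/2}L\Lambda K\,\mathfrak R_n/\sqrt{b+1}$. ∎
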